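\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\title{Limits of \textsf{PARL}: A Regret Barrier for the Bilevel\\ RLHF Objective at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsf{PARL} framework poses reinforcement learning from human feedback (RLHF) as a bilevel problem: a reward is chosen to maximize the likelihood of preferences between trajectories of the policy it induces. Existing guarantees bound the error in optimizing this objective. We bound how well aligned its solutions can be. Consider any one-step problem with tabular rewards and Bradley--Terry preferences, at a KL temperature that is small relative to the regret and coverage of the reference policy. We prove that every near-maximizer retains more than a tenth of the reference policy's preference regret, although the regret under the true reward vanishes with the temperature. The same holds for hinge, squared and exponential losses. For linear preferences in the zero-temperature limit, we find the exact largest factor by which a solution can reduce regret: it is $2.8507\ldots$. In the other direction, a solution can turn a nearly perfect reference policy into a nearly worst one. Finally, on every finite MDP with tabular rewards and the unregularized lower level of \textsf{PARL}, an annotator and the annotator with opposite preferences lead to the same optimal policies.
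\end{abstract}

\section{Introduction}

RLHF usually alternates between fitting a reward to comparisons and optimizing a policy for that reward \citep{christiano,lee}. Each reward update changes the policy and hence the next batch of comparisons. \citet{parl} proposed to make this dependence part of the objective. Their framework, \textsf{PARL}, differentiates the preference likelihood through the distribution of the compared trajectories, and their main theorem gives an $\mathcal O(1/T)$ rate to a stationary point. Much later work has improved the optimization of this objective. Two questions about its value remain: \textit{(i) if stationarity were improved to global optimality, with unlimited data, how well aligned would the policy be?} \textit{(ii) does a higher upper-level value indicate a better aligned policy?}

Both answers are governed by one fact. A likelihood is high when comparisons are easy to predict, and comparisons are easy when one of the two trajectories is bad. A policy that has stopped making mistakes therefore scores poorly. That a predictor can profit from steering its own data is well known (Section~\ref{sec:related}). We show that in bilevel RLHF at low temperature this imposes a barrier on \emph{every} one-step instance, and we measure the barrier. Our contributions are as follows.

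\begin{itemize}
\item \textbf{A barrier on every one-step instance.} Take tabular rewards, Bradley--Terry or linear preferences, and a temperature satisfying \eqref{eq:temp}. A reward whose policy has $1/\lambda$ of the reference policy's preference regret earns at most a fraction $(2.6+3\log\lambda)/\lambda$ of the best possible gain over the constant reward (Theorem~\ref{thm:barrier}). In particular, no near-maximizer reduces regret tenfold. The fraction is tight to within a factor $3/e$ as $\lambda\to\infty$.

\item \textbf{The exact constant.} For linear preferences and temperature tending to zero, the largest possible reduction of regret is $\lambda_*=2.8507\ldots$, for any number of actions (Theorem~\ref{thm:sharp}). With two actions and a smooth convex loss, this bound holds at every temperature and at every stationary point that beats the constant reward (Proposition~\ref{prop:two}).

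\item \textbf{No guarantee in the other direction.} On a three-action instance at low temperature, the solution turns a nearly perfect reference policy into a nearly worst one (Proposition~\ref{prop:three}).

\item \textbf{Reversal symmetry on every MDP.} With tabular rewards and the original unregularized lower level, reversing all preferences leaves the set of optimal policies unchanged. With KL temperature $\beta$, the symmetry holds up to $\mathcal O(\beta)$ in objective value (Theorem~\ref{thm:mirror}).
\end{itemize}

\section{Related Works}\label{sec:related}

\textbf{Bilevel RLHF.} Penalty and hypergradient methods for this problem were developed by \citet{shen}, \citet{yang} and \citet{gaur25}, with an entropy or KL term at the lower level. The best sample complexities we know for stationarity are $\widetilde{\mathcal O}(\epsilon^{-2})$ \citep{saxena,gaur26}. For language models, \citet{sail} reduce the problem to a single level by the reparameterization of \citet{dpo}, and \citet{wu} study global convergence in that setting. These results concern optimization error. We know of no earlier lower bound on the regret of the solutions that holds instance by instance. \citet{gauthier} analyze a different bilevel model, in which the policy leads and the reward model follows.

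\textbf{Predictions that affect their data.} \citet{perdomo} distinguish fixed points of retraining from optima of the performative risk. Alternating RLHF seeks the former and \textsf{PARL} the latter. Proper scoring rules can reward false reports when the report influences what is observed \citep{othman,chenkash,oesterheld,boeken}, and the mechanism behind our results is the one identified there. Those works concern the truthfulness of forecasts and do not bound the regret of a policy trained on them.

\textbf{Tools.} Preference regret and the linear link come from dueling bandits \citep{yue,ailon}. Treating preference losses as one family and expanding them near zero follows \citet{tang}. Theorem~\ref{thm:mirror} uses the description of all rewards that induce a given policy, due to \citet{ng} and, with regularization, to \citet{cao}.

\section{Problem Formulation}

Consider a finite MDP with horizon $H$, transition kernel $P$ and discount $\gamma\in(0,1]$. The step index is part of the state. Fix a reference policy $\mu$ with full support and a temperature $\beta\ge0$. An annotator prefers $\tau$ to $\tau'$ with probability $p(\tau,\tau')=1-p(\tau',\tau)$. Logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$.

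\subsection{The Bilevel RLHF Problem}

\textbf{Lower Level (LL):} Given a tabular reward $r$, the policy $\pi_r$ maximizes, from every state,
\[
\E\sum_{h}\gamma^h\Big(r(s_h,a_h)-\beta\log\frac{\pi(a_h|s_h)}{\mu(a_h|s_h)}\Big).
\]
The case $\beta=0$ is that of \citet{parl}. There we admit, as they do, only rewards whose optimal policy is unique.

\textbf{Upper Level (UL):} Draw $\tau,\tau'$ independently from $\pi_r$, and let $\Delta=\sum_h r(s_h,a_h)-\sum_h r(s'_h,a'_h)$. The designer maximizes
\begin{equation}\label{eq:G}
G(r)=\E\big[p(\tau,\tau')\,U(\Delta)+p(\tau',\tau)\,U(-\Delta)\big].
\end{equation}
The RLHF objective of \textsf{PARL} is the log-likelihood, which we normalize as
\begin{equation}\label{eq:log}
U(t)=2\log(2\sigma(t))=t-2\log\cosh(t/2).
\end{equation}
Then $G(0)=0$ for $\beta>0$, so $G(r)$ is the \emph{gain} over the constant reward. As in their RLHF formulation, there is no additional penalty on $r$.

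\subsection{One-Step Problems: A Special Case}

Let $H=1$, with one state and a finite action set $\cA$. An action may be a complete response to a prompt. Write $p_{ab}$ for the preference probability and $d_{ab}=2p_{ab}-1$. For $\beta>0$ we have $\pi_r(a)\propto\mu_a e^{r_a/\beta}$. Let $a^*$ be an action with the highest true reward $r^*$. The \emph{preference regret} of a policy is
\[
\Reg(\pi)=\sum_a\pi_a g_a,\qquad g_a=d_{a^*a}\in[0,1].
\]
We write $\rho_0=\Reg(\mu)$ and assume $\rho_0>0$.

\begin{remark}[\textbf{Contrast with alternating RLHF}]\label{rem:alt}
Let $p_{ab}=\sigma(r^*_a-r^*_b)$. If the sampling policy is held fixed and has full support, the likelihood is maximized exactly at $r^*$ plus a constant. These rewards are thus the only fixed points of exact alternating RLHF. Since $g_a\le(r^*_{a^*}-r^*_a)/2$, and $\pi_{r^*}$ does at least as well as $a^*$ in the LL objective,
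\[
\Reg(\pi_{r^*})\le\tfrac{\beta}{2}\log(1/\mu_{a^*}).
\]
This tends to zero with $\beta$.
\end{remark}

\section{Proposed Approach: A Surrogate for the Upper Objective}

Let $\Ent$ denote binary entropy. For the log-likelihood,
\begin{equation}\label{eq:split}
G(r)=2\log2-2\,\E\big[\Ent(p)\big]-2\,\E\big[\KL(p\,\|\,\sigma(\Delta))\big].
\end{equation}
The last term measures fit. The entropy term is constant in an alternating update, but in the bilevel problem it depends on $r$ through $\pi_r$.

To quantify its effect in one-step problems, define the \emph{win margin} $w_a$ of an action against a policy $\pi$, and a surrogate objective $\Phi$:
\begin{equation}\label{eq:Phi}
w_a=w_a(\pi)=\sum_b\pi_b d_{ab},\qquad \Phi(\pi)=\sum_a\pi_a w_a\log\frac{\pi_a}{\mu_a}.
\end{equation}
The function $\Phi$ is continuous on the simplex, with $0\log0=0$. Antisymmetry of $d$ gives $\sum_a\pi_aw_a=0$.

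We will see that $2\beta\Phi$ bounds $G$ from above and is its leading term as $\beta\to0$. A policy with little regret has small positive margins. It can make $\Phi$ large only by placing mass on good actions that are rare under $\mu$. But a reward that gives a bonus to just one such action keeps the mistakes of $\mu$ and earns more. This comparison proves Theorem~\ref{thm:barrier}. The exact constant comes from solving the optimality conditions of $\Phi$.

\section{Regret Analysis}

We first treat one-step problems with $\beta>0$, under three conditions.

\begin{assump}[Preferences]\label{as:pref}
Preferences are either Bradley--Terry, $p_{ab}=\sigma(r^*_a-r^*_b)$, or linear, $p_{ab}=(1+r^*_a-r^*_b)/2$ with $r^*\in[0,1]^{\cA}$.
\end{assump}

\begin{assump}[Loss]\label{as:loss}
$U(t)\le t$ for all $t$, and $U(t)\ge t-t^2$ for $|t|\le1$.
\end{assump}

\begin{assump}[Reward class]\label{as:class}
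The designer chooses $r$ from a set $\cR\subseteq\R^{\cA}$ that contains $[0,1]^{\cA}$.
\end{assump}

Linear preferences are the first-order form of Bradley--Terry preferences when reward gaps are small. Assumption~\ref{as:loss} holds for \eqref{eq:log} and for the hinge, squared and exponential utilities $\min\{t,1\}$, $t-t^2/2$ and $1-e^{-t}$. Assumption~\ref{as:class} allows bounded or unbounded rewards.

Let $G^*=\sup_{r\in\cR}G(r)$, which need not be attained. For a fixed instance, call a family $r_\beta\in\cR$ \emph{asymptotically optimal} if $G(r_\beta)/G^*\to1$ as $\beta\to0$.

\begin{lemma}\label{lem:limit}
Under Assumptions~\ref{as:pref}--\ref{as:class}, $G(r)\le2\beta\Phi(\pi_r)$ for every $r$. As $\beta\to0$, $G^*/(2\beta)\to\max\Phi>0$, and every limit point of the policies of an asymptotically optimal family maximizes $\Phi$.
\end{lemma}

\begin{lemma}\label{lem:margin}
Under Assumption~\ref{as:pref}, let $\pi$ be any policy and $\rho=\Reg(\pi)$. Then
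\[
-g_a\le w_a(\pi)\le\rho-(1-\rho)g_a\quad\text{for all }a,\qquad w_a(\pi)\ge\rho-g_a\quad\text{if }g_a\le\rho .
\]
\end{lemma}

Put $\ell_a=\log(2/\mu_a)$. Our temperature condition involves only the near-optimal actions:
\begin{equation}\label{eq:temp}
\beta\,\ell_a\le\rho_0/40\qquad\text{for every action $a$ with } g_a\le\rho_0/4 .
\end{equation}
Every instance satisfies it for all sufficiently small $\beta$.

\begin{lemma}\label{lem:bonus}
Under Assumptions~\ref{as:pref}--\ref{as:class} and \eqref{eq:temp}, let $\Gamma=\frac{30}{29}\cdot\frac{G^*}{2\beta}$. Then
\[
\rho_0\le\frac{2\Gamma}{\log2},\qquad\text{and}\qquad (\rho_0-g_a)\,\ell_a\le\frac92\,\Gamma\quad\text{whenever }g_a\le\rho_0/4 .
\]
\end{lemma}

The lemmas are proved in Appendix~\ref{app:lemmas}. They yield the main result, proved in Appendix~\ref{app:barrier}.

\begin{thm}\label{thm:barrier}
Consider any one-step problem satisfying Assumptions~\ref{as:pref}--\ref{as:class} and \eqref{eq:temp}. If $r\in\cR$ and $\Reg(\pi_r)=\rho_0/\lambda$ with $\lambda\ge1$, then
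\begin{equation}\label{eq:tradeoff}
G(r)\le\frac{2.6+3\log\lambda}{\lambda}\;G^* .
\end{equation}
In particular, every $r\in\cR$ with $G(r)\ge0.96\,G^*$ has $\Reg(\pi_r)>\rho_0/10$.
\end{thm}

The constants do not depend on the number of actions or on the true reward. Since \eqref{eq:tradeoff} holds for every reward, it applies to the output of any algorithm that attains a fixed fraction of the optimal gain. It also answers question (ii): in this regime, the relative gain of a reward tends to zero as its policy becomes aligned. Together with Remark~\ref{rem:alt}, it shows that as $\beta\to0$ the bilevel solution is worse than the alternating fixed point by an unbounded factor, on every Bradley--Terry instance.

\begin{remark}[\textbf{Regret in reward}]
If a Bradley--Terry reward has range $R$, then $g_a/(r^*_{a^*}-r^*_a)$ lies between $\tanh(R/2)/R$ and $1/2$ for every suboptimal $a$. The last claim of Theorem~\ref{thm:barrier} therefore holds for regret in true reward, with $1/10$ replaced by $\tanh(R/2)/(5R)$.
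\end{remark}

To state the exact constant, define
\begin{equation}\label{eq:lambda}
\lambda_*=\max_{T\ge1}\ \frac{2T}{T-1+(T+1)e^{-T}} .
\end{equation}
The derivative of the reciprocal of this ratio has the sign of $e^T-1-T-T^2$. The maximum is thus attained at the positive root $T_*=1.7932\ldots$ of $e^T=1+T+T^2$, and
\[
\lambda_*=2+\frac{2T_*}{1+T_*^2}=2.8507\ldots
\]

\begin{thm}\label{thm:sharp}
Consider any one-step problem with linear preferences, under Assumptions~\ref{as:loss} and~\ref{as:class}. Every asymptotically optimal family satisfies
\[
\liminf_{\beta\to0}\Reg(\pi_{r_\beta})\ge\rho_0/\lambda_* .
\]
There is a two-action instance on which the limit exists and equals $\rho_0/\lambda_*$.
\end{thm}

The proof, in Appendix~\ref{app:sharp}, also describes the limiting policy. It keeps exactly one action that is better than its own average. Among the actions below that average, it raises the probability ratio $\pi_a/\mu_a$ as the action gets \emph{worse}.

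We now return to general MDPs. Write $G_p$ for \eqref{eq:G} with annotator $p$. The annotator $1-p$ reverses every preference. In the Bradley--Terry model, this replaces $r^*$ by $-r^*$.

\begin{thm}\label{thm:mirror}
Consider any finite MDP, any annotator $p$, and unrestricted tabular rewards. For each $\beta\ge0$ there is an involution $r\mapsto r^\dagger$ with $\pi_{r^\dagger}=\pi_r$ and the following properties.
\begin{enumerate}
\item[(i)] If $\beta=0$, then $G_{1-p}(r^\dagger)=G_p(r)$ for every $U$. Hence the bilevel problems for $p$ and $1-p$ have the same set of optimal policies.
\item[(ii)] If $\beta>0$ and $U$ is $2$-Lipschitz, as \eqref{eq:log} is, then
\[
|G_{1-p}(r^\dagger)-G_p(r)|\le8\beta\Big(1+H\log\frac1{\min_{s,a}\mu(a|s)}\Big).
\]
\item[(iii)] Suppose $\beta=0$, $U$ is \eqref{eq:log}, and $p$ is the Bradley--Terry model for the summed reward $r^*$. Then the optimal policies are exactly the deterministic policies that minimize $\E[\Ent(p(\tau,\tau'))]$ over their own pairs of trajectories.
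\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:mirror}. The regrets of a policy in expected return under $r^*$ and under $-r^*$ add up to the range of achievable returns. So in case (iii), each optimal policy loses at least half of that range for one of the two annotators, on every MDP. For example, given a sure reward of $1$ or a fair lottery between $0$ and $1/2$, the bilevel problem selects the lottery. Part (ii) is informative when random transitions keep the optimal gain bounded away from zero. In one-step problems the whole gain is $\mathcal O(\beta)$, and Theorem~\ref{thm:barrier} applies instead.

\section{Examples}

The following one-step instances show how tight the bounds are. Proofs are in Appendix~\ref{app:examples}.

\textbf{Two actions.} Let $q_0$ be the probability that $\mu$ gives to the worse action. The objective depends only on the reward difference $\Delta\in\R$.

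\begin{prop}\label{prop:two}
Consider two actions under Assumptions~\ref{as:pref}--\ref{as:class}.
\begin{enumerate}
\item[(i)] Let $U$ be concave and differentiable. For every $\beta>0$, every stationary point of $G$ with $G>0$ has regret at least $\rho_0/\lambda_*$.
\item[(ii)] If $q_0=\lambda_*(T_*-1)/(2T_*)\approx0.63$, the regret of every asymptotically optimal family tends to $\rho_0/\lambda_*$.
\item[(iii)] Fix $\lambda>1$, and let $r$ have regret $\rho_0/\lambda$. Letting $\beta\to0$ and then $q_0\to0$ gives $G(r)/G^*\to e\log(\lambda)/\lambda$.
\end{enumerate}
\end{prop}

Part (i) concerns stationary points, the target of the existing algorithms. In the Bradley--Terry model with the log-likelihood, it covers any stationary limit of an ascent method started at the true reward, because $G(r^*)>0$. Part (iii) shows that \eqref{eq:tradeoff} has the right order in $\lambda$.

\textbf{Three actions.} A solution can be far worse than the reference policy. Also, Theorem~\ref{thm:barrier} does need a condition on the temperature.

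\begin{prop}\label{prop:three}
Fix $\eta,\bar g\in(0,1)$. There are three-action Bradley--Terry instances with $\max_a g_a=\bar g$ that have the following properties.
\begin{enumerate}
\item[(i)] On one instance, $\rho_0\le\eta\bar g$. Yet under Assumptions~\ref{as:loss} and~\ref{as:class}, every asymptotically optimal family has regret above $(1-\eta)\bar g$ for all small $\beta$.
\item[(ii)] For each fixed $\beta>0$, with the log-likelihood and $\cR=\R^3$, there is an instance on which $G(r)\ge G^*/2$ implies $\Reg(\pi_r)\le\eta\rho_0$.
\end{enumerate}
\end{prop}

\section{Conclusion}

Strengthening the stationarity guarantee of \textsf{PARL} to global optimality would not give an alignment guarantee. On one-step problems with tabular rewards at low temperature, near-optimal solutions reduce regret by at most a constant factor and can greatly increase it. On general MDPs with tabular rewards and no regularization, the solutions do not depend on the direction of the preferences.

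Several cases remain open. For Bradley--Terry preferences of arbitrary strength, we locate the zero-temperature constant only between $\lambda_*$ and $10$. With more than two actions, our bounds concern rewards with high objective value and do not cover all stationary points. We also do not treat restricted reward classes or added penalties, and our results do not bear on the reported empirical performance of particular implementations.

\appendix

\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}

\begin{proof}
Lemma~\ref{lem:bonus} gives $G^*>0$. For $1\le\lambda\le2e$, the coefficient in \eqref{eq:tradeoff} exceeds one and there is nothing to prove. Let $\lambda>2e$, $\pi=\pi_r$ and $\rho=\rho_0/\lambda\le1/\lambda$.

Write $w_a=w_a^+-w_a^-$ for the positive and negative parts. Since $\sum_a\pi_aw_a=0$, Lemma~\ref{lem:margin} gives
\[
W:=\sum_a\pi_aw_a^+=\sum_a\pi_aw_a^-\le\sum_a\pi_ag_a=\rho .
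\]
If $W=0$, then $\Phi(\pi)=0$ and Lemma~\ref{lem:limit} finishes the proof. Assume $W>0$.

\textbf{Actions with positive margin.} If $w_a>0$, Lemma~\ref{lem:margin} gives
\[
g_a<\frac{\rho}{1-\rho}\le\frac{\rho_0}{\lambda-1}<\frac{\rho_0}4,\qquad
w_a\le\rho-(1-\rho)g_a\le\frac{\rho_0-g_a}{\lambda}.
\]
The last step uses $1-\rho\ge1/\lambda$. By Lemma~\ref{lem:bonus}, $w_a\ell_a\le9\Gamma/(2\lambda)$. As $\log(\pi_a/\mu_a)\le\ell_a-\log2$, we obtain
\begin{equation}\label{eq:pos}
\sum_a\pi_aw_a^+\log\frac{\pi_a}{\mu_a}\le\frac{9\Gamma}{2\lambda}-W\log2 .
\end{equation}

\textbf{Actions with negative margin.} Apply Jensen's inequality with weights $\pi_aw_a^-/W$, and then use $w_a^-\le g_a$:
\begin{equation}\label{eq:neg}
\sum_a\pi_aw_a^-\log\frac{\mu_a}{\pi_a}\le W\log\frac{\sum_a\mu_aw_a^-}{W}\le W\log\frac{\rho_0}{W}.
\end{equation}

\textbf{Combining the bounds.} The function $W\mapsto W\log(\rho_0/(2W))$ increases on $(0,\rho_0/(2e)]$, and $W\le\rho_0/\lambda<\rho_0/(2e)$. Adding \eqref{eq:pos} and \eqref{eq:neg} and using $\rho_0\le2\Gamma/\log2$, we get
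\[
\Phi(\pi)\le\frac{9\Gamma}{2\lambda}+\frac{\rho_0}{\lambda}\log\frac\lambda2
\le\frac\Gamma\lambda\Big(\frac52+\frac{2\log\lambda}{\log2}\Big).
\]
By Lemma~\ref{lem:limit}, $G(r)\le2\beta\Phi(\pi)$. Also $2\beta\Gamma=\frac{30}{29}G^*$, with $\frac{30}{29}\cdot\frac52<2.6$ and $\frac{30}{29}\cdot\frac2{\log2}<3$. This proves \eqref{eq:tradeoff}. Its coefficient is decreasing for $\lambda\ge10$ and is less than $0.96$ at $\lambda=10$, which gives the last claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
The instance with equality is given by Proposition~\ref{prop:two}(ii). For the inequality, by Lemma~\ref{lem:limit} it suffices to show that every maximizer $\pi$ of $\Phi$ has $\rho:=\Reg(\pi)\ge\rho_0/\lambda_*$.

Let $C=\Phi(\pi)>0$. On the support of $\pi$, put $u_a=\log(\pi_a/\mu_a)$ and $\bar u=\sum_a\pi_au_a$. For linear preferences $w_a=\rho-g_a$, so
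\[
\Phi(\pi)=\Big(\sum_a\pi_ag_a\Big)\Big(\sum_a\pi_au_a\Big)-\sum_a\pi_ag_au_a .
\]

\textbf{Step 1: first-order conditions.} If $\pi_b=0$, moving mass $t$ to $b$ changes $\Phi$ by $w_b\,t\log t+\mathcal O(t)$. Hence $w_b\ge0$ outside the support. On the support,
\[
\partial\Phi/\partial\pi_a=w_a(u_a-\bar u+1)+\rho\bar u
\]
must be independent of $a$. The $\pi$-average of $w_a(u_a-\bar u+1)$ is $C$. Therefore $w_a\ne0$ on the support, and
\begin{equation}\label{eq:foc}
u_a=\bar u-1+C/w_a .
\end{equation}

\textbf{Step 2: only one supported action has positive margin.} Suppose $a\neq a'$ both do. The second derivative of $\Phi$ in the direction that moves mass from $a'$ to $a$ is
\[
\frac{w_a}{\pi_a}+\frac{w_{a'}}{\pi_{a'}}+2(g_a-g_{a'})(u_a-u_{a'}).
\]
By \eqref{eq:foc}, $u$ increases with $g$ among the supported actions with positive margin. The second derivative is thus positive, which contradicts maximality. Since $\sum_a\pi_aw_a=0$, there is exactly one such action $a^\circ$, and at least one supported action has negative margin.

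\textbf{Step 3: reduction to a moment inequality.} Put $m=\pi_{a^\circ}$, $w^\circ=w_{a^\circ}$ and $\Lambda=C/w^\circ$. For each other supported action $b$, put
\[
z_b=-C/w_b>0,\qquad\omega_b=\frac{\Lambda\pi_b}{mz_b}.
\]
The identity $\sum_a\pi_aw_a=0$ says that $\sum_b\omega_b=1$. Let $z$ be the random variable that equals $z_b$ with probability $\omega_b$. The identities $\sum_a\pi_a=1$ and $\sum_a\pi_a(u_a-\bar u+1)=1$ become
\[
m\,(1+\E z/\Lambda)=1,\qquad m\,(\Lambda-\E z^2/\Lambda)=1 .
\]
Consequently $\Lambda>1$ and
\begin{equation}\label{eq:moment}
\E[z+z^2]=\Lambda(\Lambda-1).
\end{equation}

Let $\kappa=\lambda_*-1>1.85$. Because $\rho\ge w^\circ$, every action satisfies
\[
g_a-\lambda_*\rho=-w_a-\kappa\rho\le-w_a-\kappa w^\circ .
\]
The right side is negative outside the support. On the support, $\mu_a=\pi_ae^{-u_a}$ with $u_a$ given by \eqref{eq:foc}. Summing against $\mu$ gives
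\[
\rho_0-\lambda_*\rho\le\frac{m\,w^\circ e^{1-\bar u}}{\Lambda}\Big(\E F(z)-\lambda_*\Lambda e^{-\Lambda}\Big),\qquad F(z)=(\Lambda-\kappa z)e^{z}.
\]
It remains to show that \eqref{eq:moment} implies $\E F(z)\le\lambda_*\Lambda e^{-\Lambda}$.

\textbf{Step 4: the case $\Lambda\le9\kappa/2$.} View $F$ as a function of $y=z+z^2$ for $z\ge0$. Its second derivative in $y$ has the sign of
\[
(1+2z)F''(z)-2F'(z)=e^z\big(-2\kappa z^2+(2\Lambda-3\kappa)z-\Lambda\big).
\]
If $\Lambda\le3\kappa/2$, this is negative for $z\ge0$. Otherwise the discriminant of the quadratic is $(2\Lambda-\kappa)(2\Lambda-9\kappa)\le0$, and the expression is again nonpositive. So $F$ is concave in $y$.

The value $y=\Lambda(\Lambda-1)$ corresponds to $z=\Lambda-1$. By Jensen's inequality, $\E F(z)\le F(\Lambda-1)$. With $T=2\Lambda-1>1$, the inequality $F(\Lambda-1)\le\lambda_*\Lambda e^{-\Lambda}$ is equivalent to
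\[
2T\le\lambda_*\big(T-1+(T+1)e^{-T}\big),
\]
which holds by \eqref{eq:lambda}.

\textbf{Step 5: the case $\Lambda>9\kappa/2$.} Here $\Lambda>8$. Put $z_1=\Lambda/\kappa$ and $z_0=\Lambda-1>z_1$. We claim that for all $z\ge0$,
\begin{equation}\label{eq:major}
F(z)=\kappa(z_1-z)e^z\le\kappa e^{z_1}(z_0-z)(1+z/\Lambda).
\end{equation}
For $z\le z_1$, compare the factors one by one. For $z_1\le z\le z_0$, the left side is nonpositive and the right side is nonnegative. For $z>z_0$, we have
\[
z\Big(1-\frac1\Lambda\Big)\ge\frac{(\Lambda-1)^2}{\Lambda}\ge\frac{49}{64}\Lambda\ge z_1,
\]
so $e^{z-z_1}\ge1+z-z_1\ge1+z/\Lambda$. Together with $z-z_1\ge z-z_0>0$, this gives \eqref{eq:major}.

Finally, $(z_0-z)(\Lambda+z)=\Lambda(\Lambda-1)-z-z^2$ has mean zero by \eqref{eq:moment}. Hence $\E F(z)\le0$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:mirror}}\label{app:mirror}

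\begin{proof}
Define $Q$ and $V$ backward from $V=0$ after the last step, by $Q=r+\gamma PV$ and
\[
V(s)=\beta\log\sum_a\mu(a|s)e^{Q(s,a)/\beta}\quad(\beta>0),\qquad V(s)=\max_aQ(s,a)\quad(\beta=0).
\]
Let $A=Q-V$. For $\beta>0$ we have $A=\beta\log(\pi_r/\mu)$. For $\beta=0$, the policy $\pi_r$ plays the action with $A=0$. Set
\[
r^\dagger=2A-r .
\]
If $V^\dagger=-V$ at the next step, then $Q^\dagger=2A-r-\gamma PV=A-V$ at the current step. The maximum of $A(s,\cdot)$, soft or exact, is zero. So $V^\dagger=-V$ at the current step too. By induction, $A^\dagger=A$ everywhere. Thus $\pi_{r^\dagger}=\pi_r$ and $(r^\dagger)^\dagger=r$.

Put $S(\tau)=\sum_hA(s_h,a_h)$. The predicted differences under the two rewards satisfy
\[
\Delta^\dagger=-\Delta+2\big(S(\tau)-S(\tau')\big).
\]
Replacing $(p,\Delta)$ by $(1-p,-\Delta)$ leaves the integrand of \eqref{eq:G} unchanged.

(i) If $\beta=0$, then $S=0$ on every trajectory of $\pi_r$, so the two objectives agree. The involution maps maximizers of one problem to maximizers of the other and preserves their policies.

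(ii) If $\beta>0$, the objectives differ by at most $4\,\E|S(\tau)-S(\tau')|\le8\,\E|S(\tau)|$. The quantity $S/\beta$ is the log-likelihood ratio of the trajectory under $\pi_r$ and $\mu$. Its positive part is at most $H\log(1/\min\mu)$. Its negative part has expectation at most $1/e$, because $x\log(1/x)\le1/e$.

(iii) The unique optimal policy of an admissible reward is deterministic. By \eqref{eq:split}, a reward inducing $\pi$ has $G\le2\log2-2\,\E[\Ent(p)]$, with the expectation taken under $\pi$. Conversely, let $\pi$ be any deterministic policy and take
\[
r(s,a)=r^*(s,a)-M\,\mathbf 1\{a\ne\pi(s)\},\qquad M>2H\max|r^*| .
\]
This reward has $\pi$ as its unique optimal policy and agrees with $r^*$ on the trajectories of $\pi$. It therefore attains the bound. There are finitely many deterministic policies, so the claim follows.
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

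\subsection{Proof of Lemma~\ref{lem:limit}}
\begin{proof}
Let $\pi=\pi_r$ and $u=\log(\pi/\mu)$, so that $r_a-r_b=\beta(u_a-u_b)$. From $U(t)\le t$ and antisymmetry,
\[
G(r)\le\beta\sum_{a,b}\pi_a\pi_bd_{ab}(u_a-u_b)=2\beta\Phi(\pi).
\]
Conversely, fix a policy $\pi$ with full support. For small $\beta$, the reward $r=\beta(u-\min_au_a)$ lies in $[0,1]^{\cA}$ and induces $\pi$. By Assumption~\ref{as:loss}, it has $G(r)\ge2\beta\Phi(\pi)-\mathcal O(\beta^2)$. Policies with full support are dense and $\Phi$ is continuous, so $G^*/(2\beta)\to\max\Phi$.

The policy $\pi_a\propto\mu_a\exp(\mathbf 1\{a=a^*\})$ has $\Phi(\pi)=\pi_{a^*}\Reg(\pi)>0$, so $\max\Phi>0$. For an asymptotically optimal family, $\Phi(\pi_{r_\beta})\ge G(r_\beta)/(2\beta)\to\max\Phi$. The last claim follows by continuity.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:margin}}
\begin{proof}
For Bradley--Terry preferences, $d_{ab}=\tanh((r^*_a-r^*_b)/2)$ and $g_a<1$. The subtraction formula for $\tanh$ gives $d_{ab}=f(g_b)$, where
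\[
f(t)=\frac{t-g_a}{1-g_at}.
\]
For linear preferences the same holds with $f(t)=t-g_a$. In both cases $f$ is increasing and convex on $[0,1]$, with $f(0)=-g_a$ and $f(1)\le1$. Hence
\[
-g_a\le f(t)\le t-(1-t)g_a ,
\]
and averaging over $b\sim\pi$ gives the first claim. If $g_a\le\rho$, Jensen's inequality gives $w_a\ge f(\rho)\ge\rho-g_a$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bonus}}
\begin{proof}
Fix $a$ with $g_a\le\rho_0/4$, and put $t=\beta\ell_a$. By \eqref{eq:temp}, $t\le\rho_0/40\le(\rho_0-g_a)/30$. The reward that equals $t$ at $a$ and zero elsewhere belongs to $\cR$. Its policy gives probability $2/(3-\mu_a)$ to $a$, and $\mu_b/(3-\mu_a)$ to each $b\ne a$.

Pairs with equal rewards contribute $U(0)=0$. By Assumption~\ref{as:loss} and Lemma~\ref{lem:margin} applied to $\mu$,
\[
G^*\ge\frac{4}{(3-\mu_a)^2}\sum_{b\ne a}\mu_b\,(d_{ab}t-t^2)\ge\frac{4t\,(\rho_0-g_a-t)}{(3-\mu_a)^2}\ge\frac{29}{30}\cdot\frac{4t\,(\rho_0-g_a)}{(3-\mu_a)^2}.
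\]
Equivalently,
\[
(\rho_0-g_a)\,\ell_a\le\tfrac12(3-\mu_a)^2\,\Gamma .
\]
The second claim follows from $(3-\mu_a)^2\le9$. For the first, take $a=a^*$ and use
\[
(3-\mu_a)^2\le4+5(1-\mu_a)\le4+5\log(1/\mu_a)\le4\ell_a/\log2 .\qedhere
\]
\end{proof}

\section{Proofs for the Examples}\label{app:examples}

Write $k_{ab}(\Delta)=p_{ab}U(\Delta)+p_{ba}U(-\Delta)$. Then $G(r)=2\sum_{a<b}\pi_a\pi_b\,k_{ab}(r_a-r_b)$ with $\pi=\pi_r$.

\subsection{Proof of Proposition~\ref{prop:two}}
\begin{proof}
Let action $1$ be the better one, and put $g=g_2$, $q=\pi_2$, $k=k_{12}$ and $T=\Delta/\beta$, where $\Delta=r_1-r_2$. Then
\begin{equation}\label{eq:ratio}
T=\log\frac{q_0(1-q)}{q(1-q_0)},\qquad\frac{\rho_0}{\Reg(\pi)}=\frac{q_0}{q}=\frac1{q+(1-q)e^{-T}} .
\end{equation}

(i) We have $G=2q(1-q)k(\Delta)$, where $k$ is concave, $k(0)=0$ and $k(\Delta)\le g\Delta$. So $G>0$ implies $k(\Delta)>0$ and $\Delta>0$. Since $dq/d\Delta=-q(1-q)/\beta$, stationarity and concavity give
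\[
(1-2q)\,k(\Delta)/\beta=k'(\Delta)\le k(\Delta)/\Delta .
\]
Thus $(1-2q)T\le1$. If $T\le1$, the ratio in \eqref{eq:ratio} is at most $e<\lambda_*$. Otherwise $q\ge(T-1)/(2T)$, and the ratio is at most $\lambda_*$ by \eqref{eq:lambda}.

(ii) Here $\Phi=g\,q(1-q)T$. A maximizer is interior and satisfies $T>0$ and $(1-2q)T=1$. Both factors of $(1-2q)T$ decrease in $q$, so these conditions have at most one solution. For the stated $q_0$, equation \eqref{eq:ratio} shows that $q=(T_*-1)/(2T_*)$, $T=T_*$ is a solution, and that $q_0/q=\lambda_*$. Now apply Lemma~\ref{lem:limit}.

(iii) By the proof of Lemma~\ref{lem:limit}, as $\beta\to0$ the ratio $G(r)/G^*$ tends to $\Phi/\max\Phi$, with $\Phi$ evaluated at $q=q_0/\lambda$. As $q_0\to0$, this value of $\Phi$ is $(1+o(1))\,gq_0\log(\lambda)/\lambda$. Whenever $\Phi>0$,
\[
\Phi\le g\,q\log\frac{q_0}{q(1-q_0)}\le\frac{gq_0}{e(1-q_0)} .
\]
The choice $q=q_0/e$ attains this bound asymptotically, so $\max\Phi=(1+o(1))\,gq_0/e$.
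\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}
\begin{proof}
Any values $g_a\in[0,1)$ with minimum zero arise from the Bradley--Terry reward $r^*_a=-2\operatorname{artanh}g_a$.

(i) Take $g=(0,(1-\eta)\bar g,\bar g)$ and $\mu=(1-\eta,\epsilon,\eta-\epsilon)$. Then $\rho_0\le\eta\bar g$. As $\epsilon\to0$, uniformly in $\pi$,
\[
\Phi(\pi)=\pi_2\,(\pi_3d_{23}-\pi_1g_2)\log(1/\epsilon)+\mathcal O(1).
\]
Since $d_{23}>0$, the coefficient of $\log(1/\epsilon)$ has the unique maximizer $(0,\frac12,\frac12)$. That policy has regret $(1-\eta/2)\bar g$. Fix $\epsilon$ small enough that every maximizer of $\Phi$ has regret above $(1-3\eta/4)\bar g$, and apply Lemma~\ref{lem:limit}.

(ii) Take $g=(0,\eta\bar g/2,\bar g)$ and $\mu=(\epsilon,\epsilon,1-2\epsilon)$. Fix a small $r_1-r_2>0$ with $k_{12}(r_1-r_2)>0$, and let $r_3\to-\infty$. The terms involving action $3$ vanish, because $\pi_3$ decays exponentially while $k_{a3}$ grows linearly in magnitude. So $G^*\ge c$ for some $c>0$ independent of $\epsilon$.

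Consider any sequence with $\epsilon\to0$ and $G(r)\ge c/2$, along which $\pi_3$ converges to some $x$. Each $k_{ab}$ is at most $2\log2$, and tends to $-\infty$ as $|\Delta|\to\infty$. If $x=1$, then $\limsup G\le0$. If $0<x<1$, then along a subsequence some $a\in\{1,2\}$ has $\pi_a\ge(1-x)/3$, so
\[
r_a-r_3=\beta\log\frac{\pi_a(1-2\epsilon)}{\pi_3\,\epsilon}\to\infty
\]
and $G\to-\infty$. Both cases are impossible, so $x=0$. Hence, uniformly over rewards with $G(r)\ge G^*/2$, the regret is at most $\eta\bar g/2+o(1)$. Since $\rho_0\to\bar g$, any sufficiently small $\epsilon$ gives the claim.
\end{proof}

\end{document}
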